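# Beyond Independent Innovations: Limit Theory and Valid Tests for Integrated Autoregressive Conditional Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integrated ACD(1,1) model with i.i.d. innovations, observed over a time span $[0,t]$, the quasi-maximum likelihood estimator (QMLE) is known to be asymptotically Gaussian at rate $\sqrt{t/\log t}$. Quasi-likelihood inference for durations was proposed, however, for innovations that are only stationary and ergodic with conditional mean one. We treat integrated ACD models of any order under these original conditions. The rate $\sqrt{t/\log t}$ is shown to hold throughout this class. The Gaussian limit holds whenever the innovations are strongly mixing, with no condition on the mixing rate and no density assumption. The scale of the limit can change already under one-dependence.

Ergodicity alone does not give a Gaussian limit. We construct an integrated ACD(1,1) process, satisfying all the original conditions, for which the robust $t$-test over-rejects along a sequence of growing time spans. We then give a one-step weighted estimator whose $t$-ratio is asymptotically standard normal over the whole class. Under strong mixing it is asymptotically equivalent to the QMLE.

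## 1 Introduction

Recent work by Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025a, 2025b) shows that likelihood theory for autoregressive conditional duration (ACD) models cannot be borrowed from GARCH models. Durations are recorded over a fixed span $[0,t]$, so their number $n(t)$ is random and depends on the same innovations as the score. If the durations have finite mean, the ergodic theorem controls $n(t)$ and the QMLE is Gaussian at rate $\sqrt t$. If they have infinite mean, the rate is slower and the limit may be mixed Gaussian.

The integrated ACD (IACD) model lies on the border between these cases. In its first-order form,
$$
x_i=\psi_i\varepsilon_i,\qquad \psi_i=\omega+\alpha x_{i-1}+\beta\psi_{i-1},\qquad \alpha+\beta=1 .
$$
Cavaliere et al. (2025b), henceforth CMRV, prove in their Theorem 3.1 that
$$
\sqrt{t/\log t}\,(\hat\theta_t-\theta_0)\to_d \mathrm N(0,c_0\sigma_\varepsilon^2J^{-1}),\qquad
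c_0=\frac{\omega_0}{\mathbb E[(\alpha_0\varepsilon_i+\beta_0)\log(\alpha_0\varepsilon_i+\beta_0)]}. \tag{1.1}
$$
Here $J$ is the expected information per duration, and the $\varepsilon_i$ are i.i.d. with variance $\sigma^2_\varepsilon$ and a density bounded away from zero on compact sets. The proof uses the power-law tails of Kesten (1973) and Goldie (1991) and a weak law of Jakubowski and Szewczak (2021). These tools rely on independence.

Independence is a real restriction. Following Lee and Hansen (1994), Engle and Russell (1998) justified the QMLE for stationary ergodic innovations with conditional mean one, so that only the conditional mean of the durations has to be modelled. For finite-mean durations, Cavaliere et al. (2025a) confirm their conclusion.

For infinite-mean durations with dependent innovations, the closest work is Striaukas and Roth (2026), who study a first-order model with many covariates. Their asymptotically exact intervals require an assumption on the limiting behavior of $n(t)$, which they verify for durations with regenerative cycles of infinite mean. Without that assumption they obtain conservative intervals that are wider by a logarithmic factor. To our knowledge, neither the rate nor the limit of the QMLE has been determined for IACD under the conditions of Engle and Russell.

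We do this here for IACD$(p,q)$ models, with three results.

1. The rate is always $\sqrt{t/\log t}$. If the innovations are strongly mixing, the QMLE is asymptotically Gaussian with normalization $\sqrt{t/\mathbb E[\min(x_i,t)]}$. This contains (1.1) (Theorem 3.1).
2. Strong mixing cannot be replaced by ergodicity. The Gaussian limit may then fail even after studentization (Theorem 3.2).
3. Weighting the scores by the local pace of events restores Gaussian inference under ergodicity alone, at no asymptotic cost under mixing (Theorem 3.3).

The main tool is a balance relation, Lemma 2.1(ii), which replaces renewal theory. It comes from telescoping the function $w\log(1+v/w)$ along a scalar summary of the model, and it uses only conditional moments.

Several ideas have precedents. The likelihood bounds in Appendix B.1 adapt arguments of Francq and Zakoïan (2004) and Robinson and Zaffaroni (2006); see also Escanciano (2009) for GARCH with dependent innovations. Normalized sums of positive ergodic processes are known to admit arbitrary positive random limits (Aaronson and Weiss, 2018). Our counterexample produces a random limit inside the IACD recursion and ties it to the score. Predictable weights that stabilize the variance of a martingale are used, in other problems, by Luedtke and van der Laan (2016) and Hadad et al. (2021).

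Section 2 sets out the model and the behavior of $n(t)$. Section 3 gives the results on estimation and testing, and Section 4 concludes. Proofs are collected in the Appendix.

## 2 The ACD Model

For $p\ge1$ and $q\ge0$, the ACD$(p,q)$ model is
$$
x_i=\psi_i\varepsilon_i,\qquad \psi_i=\omega+\sum_{j=1}^p\alpha_jx_{i-j}+\sum_{j=1}^q\beta_j\psi_{i-j}, \tag{2.1}
$$
with parameter $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$ and true value $\theta_0$. The event times are $T_n=x_1+\dots+x_n$. We observe $x_1,\dots,x_{n(t)}$, where $n(t)=\max\{n\ge0:T_n\le t\}$.

Let $\{\xi_i\}_{i\in\mathbb Z}$ be strictly stationary and ergodic, and let $\varepsilon_i>0$ be a fixed measurable function of $(\xi_i,\xi_{i-1},\dots)$. One may take $\xi_i=\varepsilon_i$. Write $\mathcal F_i=\sigma(\xi_j,\,j\le i)$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$.

**Assumption 1.** For a constant $K<\infty$, almost surely,
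$$
\mathbb E_{i-1}[\varepsilon_i]=1,\qquad \mathbb E_{i-1}[\varepsilon_i^2]\le K,\qquad \mathbb E_{i-1}|\varepsilon_i-1|\ge 1/K .
$$

**Assumption 2.** The set $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$ is compact, $\sum_j\beta_j<1$ on $\Theta$, and $\theta_0$ is an interior point. At $\theta_0$ the polynomials $\alpha(z)=\sum_j\alpha_jz^j$ and $1-\beta(z)=1-\sum_j\beta_jz^j$ have no common root, and the IACD restriction $\alpha(1)+\beta(1)=1$ holds.

**Remark 2.1.** Assumption 1 holds for every nondegenerate positive i.i.d. sequence with mean one and finite variance. In place of its last part, Engle and Russell (1998) require a negative upper bound on $\mathbb E_{i-1}\log(\alpha_0\varepsilon_i+\beta_0)$. For IACD(1,1) their condition implies ours, since $|\log a|\le|a-1|/\beta_0$ for $a\ge\beta_0$.

The QMLE $\hat\theta_t$ is a maximizer over $\Theta$ of
$$
\mathcal L_{n(t)}(\theta)=\sum_{i=1}^{n(t)}\ell_i(\theta),\qquad \ell_i(\theta)=-\log\psi_i(\theta)-x_i/\psi_i(\theta).
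$$
Here $\psi_i(\theta)$ is computed from the recursion in (2.1), with arbitrary nonnegative initial values that do not depend on $\theta$ or $t$.

### 2.1 Waiting times and number of observations under dependence

In this subsection and in the Appendix, parameters take their true values unless an argument $\theta$ is shown. Constants $c,C\in(0,\infty)$ may change from line to line.

The IACD restriction reduces (2.1) to a scalar recursion. Put $\bar\alpha_j=\sum_{k>j}\alpha_k$, $\bar\beta_j=\sum_{k>j}\beta_k$ and
$$
W_i=\psi_i+\sum_{j\ge1}(\bar\alpha_jx_{i-j}+\bar\beta_j\psi_{i-j}). \tag{2.2}
$$
Inserting (2.1) gives $W_{i+1}=\omega+\bar\alpha_0x_i+\bar\beta_0\psi_i+W_i-\psi_i$. Since $\bar\alpha_0+\bar\beta_0=1$,
$$
W_{i+1}=\omega+A_iW_i,\qquad A_i=1+\frac{\bar\alpha_0\psi_i}{W_i}(\varepsilon_i-1). \tag{2.3}
$$
For $p=q=1$ we have $W_i=\psi_i$ and $A_i=\alpha\varepsilon_i+\beta$. In general the $A_i$ are dependent even if the innovations are not. Define
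$$
h_i=\mathbb E_{i-1}[A_i\log A_i].
$$

**Lemma 2.1.** *Under Assumptions 1 and 2, (2.1) has a unique nonnegative strictly stationary solution with $\psi_i$ measurable with respect to $\mathcal F_{i-1}$. It is ergodic, and the following hold with constants depending only on $\theta_0$ and $K$.*

*(i) $\psi_i\le W_i\le C\psi_i$ and $c\le h_i\le K$. For all $v>0$,*
$$
\mathbb E[(W_i\wedge v)^2]+\mathbb E[(x_i\wedge v)^2]\le Cv .
$$

*(ii) For $v\ge2$ and $1\le n\le v$,*
$$
\mathbb E\Big|\sum_{i=1}^nh_i\,(W_i\wedge v)-\omega n\log v\Big|\le Cv. \tag{2.4}
$$

From now on the data are this solution. With $v=n$, relation (2.4) is a law of large numbers at scale $n\log n$, with the same limit $\omega$ for all admissible innovations. Because $h_i$ is bounded above and below, it fixes the order of $T_n$.

Two more quantities are needed for sharper statements. The first is the truncated mean
$$
\mu(v)=\mathbb E[x_i\wedge v].
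$$
The second is the impulse response $\Pi_k$. It is the value of $W_{k+1}$ when (2.1) is run without intercept from $\psi_1=1$, with all earlier values equal to zero. For $p=q=1$, $\Pi_k=\prod_{i=1}^k(\alpha\varepsilon_i+\beta)$. With $H_k=\mathbb E[\Pi_k\log\Pi_k]$, consider the condition
$$
\operatorname{ess\,sup}\big|\mathbb E_0[\Pi_k\log\Pi_k]-H_k\big|=o(k)\quad\text{as }k\to\infty. \tag{2.5}
$$
For i.i.d. innovations with their own filtration, the left side is zero.

Recall that $\{\varepsilon_i\}$ is strongly mixing if $\mathsf a(m)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\to0$. The supremum is over $E\in\sigma(\varepsilon_i,\,i\le0)$ and $E'\in\sigma(\varepsilon_i,\,i\ge m)$.

**Lemma 2.2.** *Let Assumptions 1 and 2 hold.*

*(i) There are constants $0<c_-<c_+<\infty$ such that $c_-\le\mu(v)/\log v\le c_+$ for large $v$, and*
$$
\mathbb P\big(c_-\le T_n/(n\log n)\le c_+\big)\ge1-C/\sqrt{\log n},\qquad n\ge2 .
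$$
*With probability tending to one, $1/(2c_+)\le n(t)\log t/t\le2/c_-$.*

*(ii) If $\{\varepsilon_i\}$ is strongly mixing, then $T_n/(n\mu(n))\to_p1$ and $n(t)\mu(t)/t\to_p1$.*

*(iii) If (2.5) holds, then $h=\lim_k H_k/k$ exists in $(0,\infty)$, and*
$$
\frac{\mu(v)}{\log v}\to c_*=\frac{\omega}{\lambda h},\qquad \lambda=\sum_jj\alpha_j+\sum_jj\beta_j . \tag{2.6}
$$

**Remark 2.2.** For i.i.d. innovations and $p=q=1$, $c_*$ equals $c_0$ in (1.1). Under dependence the two can differ.

For an example with $p=q=1$, let $\xi_i=\pm1$ be i.i.d. fair signs. Put $\varepsilon_i=1+d(\xi_{i-1})\xi_i$, where $0<d(-1)<d(1)<1$. These innovations are one-dependent, and $h_i$ takes two values $h_-<h_+$ according to the sign of $\xi_{i-1}$. Hence $c_0=2\omega/(h_-+h_+)$.

Under the law with density $\Pi_k$, the signs form a Markov chain that moves from $\xi$ to $+1$ with probability $(1+\alpha d(\xi))/2$. The quantity $\mathbb E_0[\Pi_k\log\Pi_k]$ is the mean of $h_1+\dots+h_k$ for this chain. Therefore (2.5) holds, and
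$$
h=\pi h_++(1-\pi)h_-,\qquad \pi=\frac{1+\alpha d(-1)}{2-\alpha\{d(1)-d(-1)\}}>\frac12 .
$$
Thus $c_*<c_0$.

## 3 Asymptotic distribution of the QMLE with dependent innovations

Section 3.1 gives the rate and limit of the QMLE. Section 3.2 shows that the limit needs more than ergodicity. Section 3.3 gives an estimator and a test that do not.

### 3.1 Asymptotics for the QMLE

Let $D_i$ be the stationary version of $\partial\log\psi_i(\theta)/\partial\theta$ at $\theta_0$, and let $s_i=(\varepsilon_i-1)D_i$ be the score contribution. Put
$$
J=\mathbb E[D_iD_i'],\qquad \Omega=\mathbb E[s_is_i'],\qquad V=J^{-1}\Omega J^{-1}.
$$
Let $\hat J_t$ and $\hat\Omega_t$ be the sample means of $-\partial^2\ell_i$ and $(\partial\ell_i)(\partial\ell_i)'$ at $\hat\theta_t$, and let $\hat V_t=\hat J_t^{-1}\hat\Omega_t\hat J_t^{-1}$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Then $V$ is finite and positive definite, and the following hold as $t\to\infty$.*

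*(i) $\hat\theta_t\to\theta_0$ and $\hat V_t\to V$ almost surely. The vector $\sqrt{t/\log t}\,(\hat\theta_t-\theta_0)$ is bounded in probability, and it does not tend to zero in probability along any sequence $t\to\infty$.*

*(ii) If $\{\varepsilon_i\}$ is strongly mixing, then*
$$
\sqrt{t/\mu(t)}\,(\hat\theta_t-\theta_0)\to_d\mathrm N(0,V),\qquad \sqrt{n(t)}\,(\hat\theta_t-\theta_0)\to_d\mathrm N(0,V).
$$

*(iii) If $\{\varepsilon_i\}$ is strongly mixing and (2.5) holds, then*
$$
\sqrt{t/\log t}\,(\hat\theta_t-\theta_0)\to_d\mathrm N(0,c_*V).
$$

**Remark 3.1.** For i.i.d. innovations $V=\sigma_\varepsilon^2J^{-1}$. Part (iii) then gives (1.1) without the density assumption, and extends it to all orders $(p,q)$.

**Remark 3.2.** The normalization in (ii) cannot in general be replaced by a multiple of $\sqrt{t/\log t}$. The end of Appendix B.3 gives strongly mixing innovations for which $\mu(t)/\log t$ has two distinct limit points.

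With $g=(0,1,\dots,1)'$, the robust $t$-statistic for the IACD hypothesis $g'\theta=1$ is
$$
\tau_t=\sqrt{n(t)}\,\frac{g'\hat\theta_t-1}{(g'\hat V_tg)^{1/2}} .
$$
Parts (i) and (ii) give its limit.

**Corollary 3.1.** *Under Assumptions 1 and 2 and strong mixing, $\tau_t\to_d\mathrm N(0,1)$.*

### 3.2 Failure of the Gaussian limit under ergodicity alone

Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

**Theorem 3.2.** *Let $p=q=1$, let Assumption 2 hold, and fix $z>0$ and $\eta>0$. There are innovations satisfying Assumption 1, with $\{\xi_i\}$ i.i.d., that have the following properties.*

*(i) $\mathbb P(\varepsilon_i\ne e_i)\le\eta$ for an i.i.d. standard exponential sequence $\{e_i\}$.*

*(ii) No deterministic rescaling of $\hat\alpha_t+\hat\beta_t-1$ has a nondegenerate Gaussian limit as $t\to\infty$.*

*(iii) Along a sequence $t_k\to\infty$, and for each choice of sign,*
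$$
\liminf_{k\to\infty}\mathbb P(\pm\tau_{t_k}>z)\ge3\Phi(-z)-\varphi(z)/z-\eta .
$$

**Remark 3.3.** Take $\eta$ small. At nominal level 5%, the one-sided test of infinite expected duration can then reject a true null with limiting probability above 8.7% along $t_k$. For the two-sided test of IACD the figure is above 9%.

For the same process, the $t$-ratio based on a deterministic number of durations is asymptotically standard normal, by Lemma B.1. The failure is therefore caused by sampling over a fixed time span.

In the construction, the dispersion of $\varepsilon_i$ is altered only when $\psi_i$ is very large. Such events are rare, so they hardly affect the score. They nevertheless account for most of the elapsed time. By (2.4), lowering their dispersion makes time pass faster per event. If this is done whenever the cumulated score is near certain levels, the span tends to end while the score is near one of those levels.

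### 3.3 Testing IACD without mixing

Choose integers $m=m_t$ with
$$
m\log t/t\to0,\qquad m(\log t)^{3/2}/t\to\infty, \tag{3.1}
$$
for example $m=\lceil t/(\log t)^{5/4}\rceil$. Group the events into blocks of $m$, and weight each block by the square root of the time taken by the preceding block:
$$
w_i=0\quad(i\le m),\qquad w_i=(T_{bm}-T_{(b-1)m})^{1/2}\quad(bm<i\le(b+1)m,\ b\ge1).
$$
These weights are predictable. Their squares add up to about $mt$, whatever the value of $n(t)$. With all sums over $i\le n(t)$, define
$$
\tilde\theta_t=\hat\theta_t+\hat J_t^{-1}\frac{\sum w_i\,\partial\ell_i(\hat\theta_t)}{\sum w_i},\qquad
\tilde n(t)=\frac{(\sum w_i)^2}{\sum w_i^2}.
$$

**Theorem 3.3.** *Let Assumptions 1 and 2 and (3.1) hold. Then $c\le\tilde n(t)\log t/t\le C$ with probability tending to one, and*
$$
\sqrt{\tilde n(t)}\,(\tilde\theta_t-\theta_0)\to_d\mathrm N(0,V).
$$
*If $\{\varepsilon_i\}$ is also strongly mixing, then $\tilde n(t)/n(t)\to_p1$ and $\sqrt{t/\log t}\,(\tilde\theta_t-\hat\theta_t)\to_p0$.*

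Together with Theorem 3.1, this gives a test of IACD.

**Corollary 3.2.** *Under Assumptions 1 and 2 and (3.1),*
$$
\tilde\tau_t=\sqrt{\tilde n(t)}\,\frac{g'\tilde\theta_t-1}{(g'\hat V_tg)^{1/2}}\to_d\mathrm N(0,1).
$$
*Under strong mixing, $\tilde\tau_t-\tau_t\to_p0$.*

## 4 Conclusions

For integrated ACD models of any order, the rate $\sqrt{t/\log t}$ follows from the conditional moment assumptions of Engle and Russell alone. The Gaussian limit of the QMLE needs more: strong mixing at any rate suffices, and ergodicity does not. A weighted one-step estimator gives Gaussian inference in both cases.

Two questions are not addressed here. One is the case $\alpha(1)+\beta(1)>1$ with dependent innovations, where the multiplier in (2.3) no longer has conditional mean one. The other is the finite-sample choice of the block length, since (3.1) is only an asymptotic requirement.

## Appendix

## A Proofs of Lemmas 2.1 and 2.2

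### A.1 Proof of Lemma 2.1

*Bounds on the multiplier.* Consider a nonnegative solution of (2.1) for $i>m$, with $\psi_i$ predictable and with intercept $\omega$ or $0$. Every variable in $W_i-\psi_i$ enters $\psi_i$ with a positive coefficient, so $\psi_i\le W_i\le C\psi_i$. Hence $A_i=1+\rho_i(\varepsilon_i-1)$ with $\rho_i$ predictable and $c\le\rho_i\le1$. (Take $\rho_i=1$ if $W_i=0$.) By Assumption 1, for a constant $\delta_*\in(0,1)$,
$$
A_i>0,\qquad \mathbb E_{i-1}A_i=1,\qquad \mathbb E_{i-1}A_i^2\le K,\qquad \mathbb E_{i-1}(A_i-1)^+\ge\delta_* .
$$
Let $f\ge0$ be convex with $f(1)=0$. Then $f(a)\ge f(1+(a-1)^+)$, and Jensen's inequality gives
$$
\mathbb E_{i-1}f(A_i)\ge f(1+\delta_*). \tag{A.1}
$$
The choice $f(a)=a\log a-a+1$, which is at most $(a-1)^2$, gives $c\le h_i\le K$. The choice $f(a)=(\sqrt a-1)^2/2$ gives $\mathbb E_{i-1}A_i^{1/2}\le r$ for a constant $r<1$.

*Existence and uniqueness.* Let $\psi_i^{[m]}$ be the solution started from zero values at all times up to $m$. It depends only on $\varepsilon_{m+1},\dots,\varepsilon_{i-1}$, and it increases as $m\downarrow-\infty$. By (2.3), the corresponding $W_i$ satisfy $\mathbb EW_{i+1}^{1/2}\le\omega^{1/2}+r\,\mathbb EW_i^{1/2}$. The limit is therefore a stationary ergodic solution with $\mathbb EW_i^{1/2}\le C$.

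For any stationary solution, $\psi_i-\psi_i^{[m]}$ is nonnegative and solves the recursion without intercept for $i>m$. Hence
$$
\mathbb E_m(\psi_i-\psi_i^{[m]})^{1/2}\le r^{i-m-1}W_{m+1}^{1/2}.
$$
The right side tends to zero in probability as $m\to-\infty$, which proves uniqueness. Taking expectations,
$$
\mathbb E(\psi_i-\psi_i^{[m]})^{1/2}\le Cr^{i-m}. \tag{A.2}
$$

*Truncated second moments.* Let $G(w)=\sqrt{v(v+w)}$. This function is concave, with $0<G'\le1/2$ and $G''(w)=-\frac14v^{1/2}(v+w)^{-3/2}$. Apply (A.1) to $f(a)=G(w)+G'(w)w(a-1)-G(aw)$ at $w=W_i$. This gives
$$
G(W_i)-\mathbb E_{i-1}G(A_iW_i)\ge\frac{\delta_*^2W_i^2v^{1/2}}{8(v+2W_i)^{3/2}}\ge c\,\frac{(W_i\wedge v)^2}{v}.
$$
By stationarity, $\mathbb EG(W_i)=\mathbb EG(W_{i+1})\le\mathbb EG(A_iW_i)+\omega/2$, and these expectations are finite. Thus $\mathbb E(W_i\wedge v)^2\le Cv$. The bound for $x_i$ follows from $x_i\wedge v\le(\psi_i\wedge v)(1+\varepsilon_i)$. This proves (i). In particular,
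$$
\mathbb P(W_i>v)+\mathbb P(x_i>v)\le C/v,\qquad v>0. \tag{A.3}
$$

*The balance relation.* For $v\ge2$ let $F(w)=w\log(1+v/w)$, with $F(0)=0$. Then $F$ is increasing and concave, $0\le F\le v$, and
$$
F'(w)=\log(1+v/w)-\frac v{v+w},\qquad F''(w)=-\frac1{w(1+w/v)^2}.
$$
We need two inequalities. First, $|F'(w)-\log v|\le2+|\log w|$. Hence, for $y,b\ge0$,
$$
|F(y+b)-F(y)-b\log v|\le1+b\{2+\log^+(y+b)\}. \tag{A.4}
$$
Second, for $w>0$ and any positive random variable $A$ with mean one and finite variance,
$$
\big|F(w)-\mathbb EF(Aw)-(w\wedge v)\,\mathbb E[A\log A]\big|\le\mathbb E[A^2]\,(w\wedge v)^2/v. \tag{A.5}
$$
For $w>v$, (A.5) holds because $F(w)-\mathbb EF(Aw)\in[0,v]$ and $0\le\mathbb E[A\log A]\le\mathbb EA^2$. For $w\le v$, Taylor's formula gives
$$
F(w)+F'(w)w(a-1)-F(aw)=w\int_1^a\frac{a-b}{b\,(1+bw/v)^2}\,db .
$$
Without the factor $(1+bw/v)^{-2}$, the right side equals $w(a\log a-a+1)$. Since $0\le1-(1+bw/v)^{-2}\le2bw/v$, dropping that factor causes an error of at most $w^2(a-1)^2/v$. Taking expectations proves (A.5).

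Let $\Delta_i=F(A_iW_i)-\mathbb E_{i-1}F(A_iW_i)$. Telescoping gives
$$
\sum_{i=1}^n\{F(W_i)-\mathbb E_{i-1}F(A_iW_i)\}
=\sum_{i=1}^n\{F(W_{i+1})-F(A_iW_i)\}+\sum_{i=1}^n\Delta_i+F(W_1)-F(W_{n+1}).
$$
By (A.5), applied conditionally, and part (i), the left side is within $Cn$ of $\sum_ih_i(W_i\wedge v)$ in $L^1$. By (A.4) and (A.3), the first sum on the right is within $Cn$ of $\omega n\log v$ in $L^1$. The boundary terms contribute at most $v$.

It remains to bound the martingale. Concavity and $F(0)=0$ give $|F(aw)-F(w)|\le|a-1|F(w)$. By (A.3),
$$
\mathbb E\Delta_i^2\le K\,\mathbb EF(W_i)^2\le C\int_0^\infty\frac{F(w)F'(w)}w\,dw\le Cv,
$$
where the last step is the substitution $w=vu$. Hence $\mathbb E|\sum_{i\le n}\Delta_i|\le C\sqrt{nv}\le Cv$, and (2.4) follows. $\square$

### A.2 Proof of Lemma 2.2

*Part (i).* Write
$$
x_i-\psi_i\wedge v=(\psi_i\wedge v)(\varepsilon_i-1)+(\psi_i-v)^+\varepsilon_i .
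$$
The first terms are martingale differences with variance at most $Cv$. By (A.3), the square root of each second term has mean at most $Cv^{-1/2}$. Therefore
$$
\mathbb E\Big|T_n-\sum_{i=1}^n\psi_i\wedge v\Big|^{1/2}\le Cv^{1/2},\qquad n\le v. \tag{A.6}
$$
Jensen's inequality gives $\mu(v)\le\mathbb E[\psi_i\wedge v]$. With $y_i=(\psi_i\wedge v)\varepsilon_i$, we also have $x_i\wedge v\ge y_i-y_i^2/v$. Hence
$$
\mu(v)=\mathbb E[\psi_i\wedge v]+O(1). \tag{A.7}
$$

Let $Y_n=(n\log n)^{-1}\sum_{i\le n}\psi_i\wedge n$. The ratio of $\psi_i\wedge n$ to $h_i(W_i\wedge n)$ is bounded above and away from zero. By (2.4), there are constants with $0<2c_-<c_+/2$ such that
$$
\mathbb E\operatorname{dist}\big(Y_n,[2c_-,c_+/2]\big)\le C/\log n. \tag{A.8}
$$
The bounds on $\mu$ follow from (A.7), (A.8) and monotonicity. The bound on $T_n$ follows from (A.6), (A.8) and Markov's inequality. The bounds on $n(t)$ follow from $\{n(t)\ge n\}=\{T_n\le t\}$, since $n\sim zt/\log t$ implies $n\log n\sim zt$.

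*Part (ii).* Fix $k\ge2$ and put $m=\lfloor n/k\rfloor$. For $0\le l<k$ let
$$
Y^{(l)}=\min\Big\{c_+,\ \frac1{m\log m}\sum_{i=lm+1}^{(l+1)m}\psi_i^{[lm]}\wedge m\Big\}.
$$
Then $\mathbb E|Y_n-k^{-1}\sum_lY^{(l)}|\to0$ as $n\to\infty$, for the following reasons.

- Fewer than $k$ terms are dropped, and $km\log m\sim n\log n$.
- By (A.3), lowering the truncation from $n$ to $m$ costs at most $C\log(n/m)/\log n$ in $L^1$.
- By (A.8), capping each block at $c_+$ costs $O(1/\log m)$.
- After capping, replacing $\psi_i$ by $\psi_i^{[lm]}$ costs $o(1)$, by (A.2) and bounded convergence.

The variable $Y^{(l)}$ depends only on the innovations in its own block. The covariance inequality for bounded variables gives $|\operatorname{Cov}(Y^{(l)},Y^{(l')})|\le4c_+^2\mathsf a(m)\to0$ when $|l-l'|\ge2$. Thus
$$
\limsup_{n\to\infty}\mathbb E|Y_n-\mathbb EY_n|\le c_+\sqrt{3/k}.
$$
Let $k\to\infty$. With (A.6) and (A.7), this gives $T_n/(n\mu(n))\to_p1$.

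If $n\sim zt/\mu(t)$ with $z>0$, then (A.3) gives $|\mu(t)-\mu(n)|=O(\log\log t)$. So $n\mu(n)\sim zt$, and inversion as in part (i) gives $n(t)\mu(t)/t\to_p1$.

*Part (iii).* The impulse response obeys (2.3) without intercept, and $\Pi_0=1$. By the bounds on the multiplier, $\mathbb E_0\Pi_k=1$, $\mathbb E_0\Pi_k^2\le K^k$ and $c\le H_k-H_{k-1}\le K$.

Let $d=\max(p,q)$ and fix $k\ge d$. Let $P_l$ denote $\Pi_{k-l}$ computed from $\varepsilon_{l+1},\varepsilon_{l+2},\dots$. Define $\mathcal F_0$-measurable weights by
$$
\pi_0W_1=\psi_1,\qquad \pi_lW_1=\sum_{j>l}(\alpha_jx_{l+1-j}+\beta_j\psi_{l+1-j}),\quad1\le l<d .
$$
They sum to one by (2.2). The quantity $\pi_lW_1$ is the input that the initial state supplies directly to $\psi_{l+1}$. By linearity of (2.1),
$$
W_{k+1}=AW_1+R,\qquad A=\sum_{l=0}^{d-1}\pi_lP_l,\qquad R=\omega\sum_{l=1}^kP_l .
$$
Convexity and $A\ge\pi_lP_l$ give
$$
\sum_l\pi_lP_l\log(\pi_lP_l)\le A\log A\le\sum_l\pi_lP_l\log P_l .
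$$
So $\mathbb E_0[A\log A]$ is within $\log d$ of $\sum_l\pi_l\mathbb E_0[P_l\log P_l]$. By (2.5), stationarity and iterated expectations,
$$
\operatorname{ess\,sup}|\mathbb E_0[A\log A]-H_k|=o(k).
$$

Now use $\mathbb EF(W_{k+1})=\mathbb EF(W_1)$. Apply (A.4) with $b=R$, where $\mathbb ER=k\omega$ and $\mathbb ER^2<\infty$, and apply (A.5) conditionally on $\mathcal F_0$. For fixed $k$, as $v\to\infty$,
$$
\mathbb E\big[\mathbb E_0[A\log A]\,(W_1\wedge v)\big]=k\omega\log v+O(1).
$$
Every limit point of $\omega\log v/\mathbb E[W_1\wedge v]$ is therefore within $o(1)$ of $H_k/k$ as $k\to\infty$. It follows that both quantities converge to the same limit $h\in[c,K]$.

Finally, let $X$ be one of the variables that enter (2.2) with a positive coefficient. Since $X\le CW_i$,
$$
|X1\{W_i\le v\}-X\wedge v|\le Cv\,1\{W_i>v/C\}.
$$
By (A.3) and (A.7), $\mathbb E[X1\{W_i\le v\}]=\mu(v)+O(1)$. The coefficients in (2.2) sum to $\lambda$, so $\mathbb E[W_i\wedge v]=\lambda\mu(v)+O(1)$. This proves (2.6). $\square$

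## B Proofs of Theorems 3.1–3.3

Write $S_n=\sum_{i\le n}s_i$, $N=t/\log t$ and $N^+=\lceil3N/c_-\rceil$. We use two standard limit theorems.

- The normalized partial sum process of square-integrable stationary ergodic martingale differences converges weakly to Brownian motion with the same covariance (Billingsley, 1999, Theorem 18.3).
- A martingale difference array with $\mathbb E\max_iX_{ni}^2\to0$ and $\sum_iX_{ni}^2\to_p\sigma^2$, a constant, satisfies $\sum_iX_{ni}\to_d\mathrm N(0,\sigma^2)$ (Hall and Heyde, 1980, Theorem 3.2).

### B.1 The likelihood for a deterministic number of durations

**Lemma B.1.** *Let Assumptions 1 and 2 hold.*

*(a) Every moment of $\|D_i\|$ is finite, with a bound depending only on its order, $\theta_0$ and $K$. The matrices $J$ and $\Omega$ are positive definite.*

*(b) Almost surely, $\ell_i(\theta)$ and its first two derivatives differ from their stationary versions by geometrically decreasing terms, uniformly on $\Theta$. For the stationary versions, the supremum of $\|\partial\ell_i\|^2+\|\partial^2\ell_i\|$ over some neighborhood of $\theta_0$ is integrable.*

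*(c) Any maximizer $\theta_n^*$ of $\mathcal L_n$ satisfies, almost surely, $\theta_n^*\to\theta_0$ and*
$$
\theta_n^*-\theta_0=\{J^{-1}+o(1)\}\,n^{-1}\{S_n+O(1)\}.
$$
*The sample means of $-\partial^2\ell_i$ and $(\partial\ell_i)(\partial\ell_i)'$ at $\theta_n^*$ converge almost surely to $J$ and $\Omega$.*

*Proof.* The stationary version of the filter is $\psi_i(\theta)=a_0(\theta)+\sum_{j\ge1}a_j(\theta)x_{i-j}$. Here $a_0=\omega/(1-\beta(1))$ and $\sum_{j\ge1}a_jz^j=\alpha(z)/(1-\beta(z))$, all evaluated at $\theta$.

Uniformly on $\Theta$, $1-\beta(z)$ is bounded away from zero on a disc of radius greater than one. So the $a_j$, the effect of the initial values, and their derivatives decay geometrically. Since $\mathbb Ex_i^{1/2}<\infty$, the Borel–Cantelli lemma shows that $x_i$, the filter and its derivatives grow at most polynomially in $i$. Both versions of the filter are bounded away from zero. This proves the first claim in (b). We use the stationary version from now on.

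For $j\ge1$, $a_j$ is a polynomial in the lag coefficients, of degree at most $j$ and with nonnegative coefficients. Suppose that each coordinate of $\theta$ is within a factor $e^\delta$ of its true value, with $\delta$ small. Then
$$
e^{-\delta j}a_j(\theta_0)\le a_j(\theta)\le e^{\delta j}a_j(\theta_0),\qquad \|\partial^ka_j(\theta)\|\le Cj^ka_j(\theta),\quad k=1,2 .
$$
Define probability weights $p_{i0}=a_0(\theta_0)/\psi_i$ and $p_{ij}=a_j(\theta_0)x_{i-j}/\psi_i$. Let $Q_i=\sum_{j\ge0}p_{ij}e^{\gamma j}\ge1$. For a small fixed $\gamma>0$, $\mathbb EQ_i^{1/2}\le C$. For $2\delta\le\gamma$, Jensen's inequality for these weights gives
$$
\psi_i/\psi_i(\theta)\le CQ_i^{\delta/\gamma},\qquad \|\partial^k\psi_i(\theta)\|/\psi_i\le C_\delta Q_i^{2\delta/\gamma}.
$$
Since $\delta$ can be arbitrarily small, the moment bounds in (a) follow. On the same neighborhood,
$$
\|\partial\ell_i(\theta)\|^2+\|\partial^2\ell_i(\theta)\|\le C_\delta(1+\varepsilon_i^2)Q_i^{8\delta/\gamma}.
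$$
This is integrable for $\delta\le\gamma/16$, by conditioning on $\mathcal F_{i-1}$. Part (b) is proved.

Suppose that $b_0+\sum_{j\ge1}b_jx_{i-j}=0$ almost surely, with geometrically decaying constants $b_j$. If $j\ge1$ were the first index with $b_j\ne0$, then $\varepsilon_{i-j}$ would be $\mathcal F_{i-j-1}$-measurable, contradicting Assumption 1. Hence all $b_j$ vanish. This has two consequences.

First, $\psi_i(\theta)=\psi_i$ almost surely forces $a_j(\theta)=a_j(\theta_0)$ for all $j$. Coprimality and $\alpha_p>0$ then give $\theta=\theta_0$.

Second, suppose $u'D_i=0$ almost surely, and let dots denote derivatives in the direction $u$. Then $\dot a_0=0$ and $\dot\alpha(z)(1-\beta(z))+\alpha(z)\dot\beta(z)=0$. So $1-\beta(z)$, which has degree $q$, divides $\dot\beta(z)$. The latter has degree at most $q$ and vanishes at zero. Hence $\dot\beta=0$, and then $u=0$. Thus $J$ is positive definite, and so is $\Omega\ge K^{-2}J$.

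For (c), note that $\ell_i(\theta)$ is continuous and bounded above on $\Theta$, and that $\ell_i(\theta_0)$ is integrable. For $\theta\ne\theta_0$, with $\varrho=\psi_i/\psi_i(\theta)$,
$$
\mathbb E\ell_i(\theta)-\mathbb E\ell_i(\theta_0)=\mathbb E[1+\log\varrho-\varrho]\in[-\infty,0).
$$
By monotone convergence, each $\theta\ne\theta_0$ has a neighborhood on which $\mathbb E\sup\ell_i<\mathbb E\ell_i(\theta_0)$. A finite cover and the ergodic theorem give $\theta^*_n\to\theta_0$ almost surely.

By (b), the ergodic theorem applies to $\partial^2\ell_i$ and $(\partial\ell_i)(\partial\ell_i)'$ uniformly near $\theta_0$. We have $\partial\ell_i(\theta_0)=s_i$ and $-\mathbb E\partial^2\ell_i(\theta_0)=J$. Expanding the first-order condition completes the proof. $\square$

### B.2 Proof of Theorem 3.1

Since $n(t)\to\infty$ almost surely, Lemma B.1(c) holds at $n=n(t)$. This gives the two consistency claims. The $s_i$ are square-integrable martingale differences, so Doob's inequality gives $\max_{n\le N^+}\|S_n\|=O_p(\sqrt N)$. By Lemma 2.2(i),
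$$
\hat\theta_t-\theta_0=J^{-1}S_{n(t)}/n(t)+o_p(N^{-1/2})=O_p(N^{-1/2}). \tag{B.1}
$$

To see that the rate is exact, consider the stopping time $\zeta=(n(t)+1)\wedge N^+$. By the ergodic theorem and Lemma 2.2(i), for large $t$,
$$
\mathbb E\|S_\zeta\|^2=\mathbb E\sum_{i\le\zeta}\|s_i\|^2\ge cN .
$$
The variables $\|S_{N^+}\|^2/N^+$ converge in distribution and have the same mean as their limit, so they are uniformly integrable. Since $\|S_\zeta\|^2\le\mathbb E[\|S_{N^+}\|^2\mid\mathcal F_\zeta]$, so are the variables $\|S_\zeta\|^2/N$. Hence $S_\zeta/\sqrt N$ cannot tend to zero in probability along any sequence. As $\max_{i\le N^+}\|s_i\|=o_p(\sqrt N)$, the same holds for $S_{n(t)}/\sqrt N$. This proves (i).

Under strong mixing, $n(t)\mu(t)/t\to_p1$ by Lemma 2.2(ii). The functional central limit theorem then gives $S_{n(t)}/\sqrt{t/\mu(t)}\to_d\mathrm N(0,\Omega)$. Part (ii) follows from (B.1), and part (iii) from (2.6). $\square$

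### B.3 Proof of Theorem 3.2

*Step 1: construction.* Let $\{e_i\}$ be i.i.d. standard exponential. A superscript $0$ will mark quantities of the IACD model with parameter $\theta_0$ and innovations $e_i$. For any innovations satisfying Assumption 1, put
$$
Z_i=g'J^{-1}s_i/(g'Vg)^{1/2}.
$$
These are martingale differences with variance one.

Fix $\delta\in(0,1/2)$, $y>0$, $\sigma\in(0,1)$ and an integer $M\ge2$. Put $m_k=M^{(k+1)!}$ for $k\ge0$. For each $k\ge1$, define a process $U_i^k$ on the circle $\mathbb R/\mathbb Z$ as follows. With probability $m_k^{-2}$, independently of everything else, $U_i^k$ is a fresh uniform draw. Otherwise,
$$
U_i^k=U_{i-1}^k+Z_i^0/\sqrt{m_k}\pmod1 .
$$
Let $\xi_i$ collect $e_i$ and all the auxiliary randomness used at time $i$, so that $\{\xi_i\}$ is i.i.d. Almost surely there is a last fresh draw before any given time. Hence $U_i^k$ is a fixed function of $(\xi_i,\xi_{i-1},\dots)$. Moreover, $U_0^k$ is uniform and independent of $\{e_i\}$.

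Let $b(x)=\sigma$ if $\operatorname{dist}(x,\mathbb Z)<\delta$, and $b(x)=1$ otherwise. Put $b_i^k=b(U_{i-1}^k)$. Define $\gamma_i(u)=1$ for $u\le m_0$, and $\gamma_i(u)=b_i^k$ for $m_{k-1}<u\le m_k$. Consider the recursion
$$
\psi_{i+1}=\omega+\psi_i+\alpha(e_i-1)\int_0^{\psi_i}\gamma_i(u)\,du. \tag{B.2}
$$
It is the IACD(1,1) recursion with innovations
$$
\varepsilon_i=1+\sigma_i(e_i-1),\qquad \sigma_i=\psi_i^{-1}\int_0^{\psi_i}\gamma_i(u)\,du\in[\sigma,1].
$$

The right side of (B.2) is continuous and increasing in $\psi_i$. So the solutions started from zero at time $m$ increase as $m\downarrow-\infty$. Their moments of order $1/2$ are bounded, as in Appendix A.1. The limit is a stationary solution of (B.2), and it is a fixed function of $(\xi_{i-1},\xi_{i-2},\dots)$.

Since $\sigma_i$ is predictable, the resulting innovations satisfy Assumption 1 with $K=2/\sigma$. By (A.3),
$$
\mathbb P(\varepsilon_i\ne e_i)\le\mathbb P(\psi_i>M)\le C/M, \tag{B.3}
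$$
where $C$ does not depend on $M$.

*Step 2: the limit of the event times.* Write $n=m_k$. By the functional central limit theorem and tightness, along a subsequence of $k$,
$$
\Big(U_0^k,\ n^{-1/2}\sum_{i\le nu}Z_i^0,\ n^{-1/2}\sum_{i\le nu}Z_i\Big)\Rightarrow(U,B(u),B^*(u)). \tag{B.4}
$$
Here $B$ and $B^*$ are standard Brownian motions, and $U$ is uniform on $(0,1)$ and independent of $B$. The difference $B^*-B$ is a Brownian motion with variance $\mathbb E(Z_1-Z_1^0)^2$ per unit time. The probability of a fresh draw of $U^k$ within $O(n)$ steps tends to zero.

For $d\in[0,1]$ let $\chi(d)=\mathbb E[A\log A]$ with $A=1+\alpha d(e_1-1)$. This function is Lipschitz and strictly increasing, with $\chi(0)=0$, and $h_i=\chi(\sigma_i)$. We claim that, jointly with (B.4),
$$
\frac{T_{\lfloor nu\rfloor}}{n\log n}\Rightarrow\Lambda(u)=\int_0^u\frac{\omega\,ds}{\chi\big(b(U+B(s))\big)}. \tag{B.5}
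$$

If $\psi_i\le n$, then $|\sigma_i-b_i^k|\le\min(1,m_{k-1}/\psi_i)$. By (A.3),
$$
\mathbb E\big[|h_i-\chi(b_i^k)|\,(\psi_i\wedge n)\big]\le C\,\mathbb E[\psi_i\wedge m_{k-1}]+Cn\,\mathbb P(\psi_i>n)=o(\log n), \tag{B.6}
$$
because $\log m_{k-1}/\log m_k\to0$.

Cut $[0,u]$ into $l$ equal cells of length less than one. By (2.4), stationarity and (B.6), each cell $I$ satisfies
$$
\frac1{n\log n}\sum_{i/n\in I}\chi(b_i^k)(\psi_i\wedge n)\to_p\omega|I| .
$$
Suppose that $b_i^k$ is constant on the cell. Then, by (A.6), the cell contributes $n^{-1}\sum_{i/n\in I}\omega/\chi(b_i^k)+o_p(1)$ to the left side of (B.5). On any other cell, the contribution differs from this expression by at most $\omega|I|/\chi(\sigma)+o_p(1)$.

The set $\Gamma=\{s\le u:\operatorname{dist}(U+B(s),\mathbb Z)=\delta\}$ is compact and almost surely Lebesgue null. So the total length of the closed cells meeting $\Gamma$ tends to zero as $l\to\infty$. On a closed cell that misses $\Gamma$, the function $b$ is constant along every path sufficiently close to $U+B$.

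Two conclusions follow. The total length of the cells on which $b_i^k$ is not constant tends to zero in probability, as $k\to\infty$ and then $l\to\infty$. Also, $\Lambda(u)$ is almost surely a continuous functional of the path $U+B$. This proves (B.5) jointly for finitely many $u$. Monotonicity and continuity of $\Lambda$ make the convergence locally uniform.

*Step 3: the limit of the estimator.* Put $t_k=y\,m_k\log m_k$. Since $\Lambda$ is continuous and strictly increasing, $n(t_k)/m_k\Rightarrow\nu=\Lambda^{-1}(y)$, jointly with (B.4). We have $0<\nu\le y\chi(1)/\omega$. By (B.1) and $\hat V_t\to V$,
$$
\tau_{t_k}\Rightarrow\frac{B^*(\nu)}{\sqrt\nu},\qquad
\sqrt{m_k}\,\frac{g'\hat\theta_{t_k}-1}{(g'Vg)^{1/2}}\Rightarrow\frac{B^*(\nu)}\nu. \tag{B.7}
$$

*Step 4: choice of the constants.* First let $M\to\infty$ with $\delta,y,\sigma$ fixed. By (B.3) and (A.2), whose constants do not depend on $M$, we have $\psi_i\to_p\psi_i^0$ and $x_i\to_px_i^0$. The coefficients of $\partial\psi_i$ decay geometrically and $\mathbb Ex_i^{1/2}\le C$, so $D_i\to_pD_i^0$.

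Lemma B.1(a) and $\varepsilon_i\le1+e_i$ give uniform bounds on all moments of $D_i$ and $s_i$. Therefore $J\to J^0$, $\Omega\to\Omega^0$ and $\mathbb E(Z_1-Z_1^0)^2\to0$. The law of $(U,B,\nu)$ does not depend on $M$, and $\nu$ is bounded. Hence the law of $(\nu,B^*(\nu))$ tends to that of $(\nu,B(\nu))$.

Next let $\nu_\delta=\inf\{s\ge0:\operatorname{dist}(U+B(s),\mathbb Z)<\delta\}$. For $u\le\nu_\delta$ we have $\Lambda(u)=\omega u/\chi(1)$. For $u>\nu_\delta$, $\Lambda(u)\to\infty$ as $\sigma\to0$. So $\nu\to\min\{\nu_\delta,y\chi(1)/\omega\}$ as $\sigma\to0$. Letting $y\to\infty$ and then $\delta\to0$ gives the limit $\nu_*>0$, the exit time of $U+B$ from $(0,1)$.

We may thus choose $\delta$, $y$, $\sigma$ and $M$, in that order, so that the limits in (B.7) are as close as we wish, in the weak topology, to the laws of $B(\nu_*)/\sqrt{\nu_*}$ and $B(\nu_*)/\nu_*$. Taking $M$ large also gives (i), by (B.3).

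*Step 5: the limit laws.* Condition on $U=x$. By the reflection principle, $U+B$ hits $0$ before time $s$ with probability $2\Phi(-x/\sqrt s)$. It hits $1$ and afterwards $0$ before time $s$ with probability $2\Phi(-(2-x)/\sqrt s)$. Taking $s=x^2/z^2$ gives
$$
\mathbb P\big(B(\nu_*)=-x,\ \nu_*<x^2/z^2\mid U=x\big)\ge2\Phi(-z)-2\Phi\big(-z(2-x)/x\big). \tag{B.8}
$$
On this event $B(\nu_*)/\sqrt{\nu_*}<-z$. The substitution $u=(2-x)/x$ gives
$$
\int_0^12\Phi\Big(-z\frac{2-x}x\Big)dx=\int_1^\infty\frac{4\Phi(-zu)}{(1+u)^2}\,du\le\int_1^\infty\Phi(-zu)\,du=\frac{\varphi(z)}z-\Phi(-z).
$$
Hence $\mathbb P(B(\nu_*)/\sqrt{\nu_*}<-z)\ge3\Phi(-z)-\varphi(z)/z$. The upper tail is the same by symmetry. Step 4 and the portmanteau theorem give (iii).

For (ii), use (B.8) with $z=1$ and $x<1/a$, where $a\ge2$. This gives
$$
\mathbb P(|B(\nu_*)|/\nu_*>a)\ge2\{\Phi(-1)-\Phi(-3)\}/a .
$$
So $B(\nu_*)/\nu_*$ is not Gaussian. The Gaussian laws, including point masses, form a weakly closed set. By Step 4, we can also arrange that the second limit in (B.7) lies outside this set. The convergence of types theorem then gives (ii). $\square$

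*The example in Remark 3.2.* In (B.2), replace $b_i^k$ by the constant $\sigma$ for odd $k$ and by $1$ for even $k$. By (2.4), (B.6) and (A.7), $\mu(m_k)/\log m_k$ tends to $\omega/\chi(\sigma)$ along odd $k$ and to $\omega/\chi(1)$ along even $k$.

Now $\{\psi_i\}$ is a Markov chain on $[\omega,\infty)$ with $\mathbb E_{i-1}\psi_{i+1}^{1/2}\le r\psi_i^{1/2}+\omega^{1/2}$. For every $R>\omega$, its transition density from $[\omega,R]$ is bounded away from zero on $[\omega+R,\omega+R+1]$. By Harris' theorem (Hairer and Mattingly, 2011), such drift and minorization conditions imply convergence to the stationary law in total variation from every starting point. The stationary chain is therefore strongly mixing. So is $\{\varepsilon_i\}$, because $\varepsilon_i$ is a function of $(\psi_i,\psi_{i+1})$.

### B.4 Proof of Theorem 3.3

By (3.1), $\log m\sim\log t$, and only $o(\sqrt{\log t})$ blocks meet $\{1,\dots,N^+\}$. By Lemma 2.2(i) and a union bound, the following event has probability tending to one: $N/(2c_+)\le n(t)<N^+$, and each of these blocks takes a time between $c_-m\log m$ and $c_+m\log m$.

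Define the bounded predictable weights
$$
u_i=\min\{w_i/\sqrt{m\log t},\ \sqrt{c_+}\}.
$$
On the event above, and for large $t$, the cap is inactive for $i\le N^+$, and $u_i\ge c$ for $m<i\le N^+$. We may therefore replace $w_i$ by $u_i$ in $\tilde\theta_t$ and $\tilde n(t)$.

Let $b=\lfloor n(t)/m\rfloor$. Then
$$
T_{(b-1)m}\le m^{-1}\sum_{i\le n(t)}w_i^2\le T_{bm}\le t<T_{(b+1)m}.
$$
On the same event, the outer terms differ by $O(m\log t)=o(t)$. Consequently,
$$
N^{-1}\sum_{i\le n(t)}u_i^2\to_p1,\qquad \mathbb P\Big(cN\le\sum_{i\le n(t)}u_i\le CN\Big)\to1. \tag{B.9}
$$
This proves the bounds on $\tilde n(t)$.

Let $\{X_i\}$ be stationary, ergodic and integrable. The ergodic theorem and uniform integrability give $\mathbb E\max_{l\le m}\|\sum_{i\le l}(X_i-\mathbb EX_1)\|=o(m)$. The $u_i$ are bounded and constant on blocks. Summing over the $O(N/m)$ blocks gives
$$
\max_{n\le N^+}\Big\|\sum_{i\le n}u_i^j(X_i-\mathbb EX_1)\Big\|=o_p(N),\qquad j=1,2. \tag{B.10}
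$$

The variables $N^{-1/2}u_i1\{T_{i-1}\le t\}s_i$, for $i\le N^+$, form a martingale difference array. The expected maximum of their squared norms tends to zero, because the $s_i$ are stationary and square integrable. By (B.9) and (B.10) with $X_i=s_is_i'$, the sum of their outer products tends to $\Omega$ in probability. The term with $i=n(t)+1$ is negligible. Hence
$$
N^{-1/2}\sum_{i\le n(t)}u_is_i\to_d\mathrm N(0,\Omega). \tag{B.11}
$$

By Lemma B.1(b), consistency of $\hat\theta_t$, and (B.10) applied to $\partial^2\ell_i(\theta_0)$,
$$
\sum_{i\le n(t)}u_i\,\partial\ell_i(\hat\theta_t)=\sum_{i\le n(t)}u_is_i-\Big\{J\sum_{i\le n(t)}u_i+o_p(N)\Big\}(\hat\theta_t-\theta_0)+O_p(1).
$$
Since $\hat\theta_t-\theta_0=O_p(N^{-1/2})$ and $\hat J_t\to J$,
$$
\tilde\theta_t-\theta_0=J^{-1}\frac{\sum_{i\le n(t)}u_is_i}{\sum_{i\le n(t)}u_i}+o_p(N^{-1/2}). \tag{B.12}
$$
Multiply by $\tilde n(t)^{1/2}=\sum u_i/(\sum u_i^2)^{1/2}$. Then (B.9) and (B.11) give the limit $\mathrm N(0,V)$.

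Finally, suppose that the innovations are strongly mixing. Put $\bar u_t=(\mu(t)/\log t)^{1/2}$, which is bounded above and away from zero for large $t$. The $u_i$ with $i>m$ are identically distributed. By Lemma 2.2(ii) and $\mu(m)\sim\mu(t)$, they satisfy $u_i-\bar u_t\to_p0$. Boundedness and uniform integrability give
$$
\sup_{i>m}\mathbb E\big[(u_i-\bar u_t)^2(1+\|s_i\|^2)\big]\to0 .
$$
The first block has only $m=o(N)$ terms. By Markov's and Doob's inequalities,
$$
\sum_{i\le N^+}|u_i-\bar u_t|=o_p(N),\qquad \max_{n\le N^+}\Big\|\sum_{i\le n}(u_i-\bar u_t)s_i\Big\|=o_p(\sqrt N).
$$
The first relation gives $\tilde n(t)/n(t)\to_p1$. Together they show that the leading terms of (B.12) and (B.1) differ by $o_p(N^{-1/2})$. $\square$
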